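# Mean-field Networks Remember Their Layers: Predictions Determine the Weight Distribution at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep mean-field Bayesian neural networks are often studied by collapsing their layers into a single random function. We ask how much this collapse forgets. For almost every ReLU or Leaky ReLU network of a given architecture with non-increasing widths, we prove that the predictive *mean* on any open set of inputs determines every weight mean and every hidden-layer weight *variance*, up to reordering and rescaling of hidden units. For almost every linear network whose hidden layers share a width between two and the input dimension, the predictive distributions determine the depth, the width and every factor of the product matrix. Both results hold at any depth.

## 1. Introduction

Farquhar, Smith & Gal (2020a) argue that depth makes the mean-field approximation less restrictive. Their main tool is the *product matrix*, obtained by multiplying independent random layers together, and its analogue for piecewise-linear activations. Multiplication normally destroys information. A deterministic matrix has a continuum of factorizations, and a deterministic ReLU network is just an affine map near a typical input. One might therefore expect many different mean-field distributions to make the same predictions.

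We ask whether they do: **can the layers of a mean-field network be recovered from its predictions?** For the architectures that Farquhar et al. train on FashionMNIST, among others, the answer is yes for almost all parameters.

In §2 we make the question precise and note that the answer is no for full-covariance layers. In §3 we treat linear networks, whose first layer appears in the high-frequency limit of the predictive characteristic function. In §4 we show that with ReLU or Leaky ReLU activations the predictive mean is enough. We continue it to complex inputs at which a pre-activation has zero variance. There the kink of the activation makes it grow exponentially, at a rate that identifies the unit. In §5 we examine the assumptions. Full proofs are in the appendices.

The results have two main implications. First, a generic network of this kind has no hidden redundancy with which to improve its KL term while keeping its predictions. Second, its uncertainty is tied to its predictive mean: once that is fixed, only the variances of the output layer remain free.

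## 2. What Could the Predictions Forget?

### 2.1. Order and Scale of Hidden Units

A network with $L$ weight layers and widths $d_0,\dots,d_L$ computes

$$h^{(0)}=x,\qquad y^{(l)}=W^{(l)}\binom{1}{h^{(l-1)}},\qquad h^{(l)}=\phi(y^{(l)}),\qquad f(x)=y^{(L)}.$$

Column $0$ of each matrix holds the biases. The network is *mean-field* if all entries are independent Gaussians with positive variances. Its parameters are the means $\mu$ and variances $s$, and "almost every" refers to Lebesgue measure on them. The *tail* is the network formed by layers $2,\dots,L$.

At an input $x$, the first-layer pre-activations are independent Gaussians with means and variances

$$m_a(x)=\mu_{a0}+\sum_j\mu_{aj}x_j,\qquad v_a(x)=s_{a0}+\sum_j s_{aj}x_j^2. \tag{1}$$

We write $\mathcal N(y;m,v)=(2\pi v)^{-1/2}e^{-(y-m)^2/2v}$, with the principal root when $v$ is complex.

We consider two cases. A *linear* network has $\phi(y)=y$ and no biases, so that $f(x)=Mx$ for the product matrix $M=W^{(L)}\cdots W^{(1)}$. A *non-linear* network has biases and $\phi(y)=\max(y,\alpha y)$ for a fixed $0\le\alpha<1$.

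Two operations never change the predictions. We can permute the units of a hidden layer. We can also multiply the incoming weights and bias of a unit by $c$ and its outgoing weights by $1/c$, where $c>0$, or $c\ne0$ in the linear case. Networks related by these operations are *equivalent*.

### 2.2. Full Covariance Hides Much More

Suppose the layers are independent but a $K\times K$ layer has a positive definite covariance $\Sigma_{ab,cd}=\operatorname{Cov}(w_{ab},w_{cd})$. The prediction at a single input depends on $\Sigma$ only through the sums $\sum_{b,d}\Sigma_{ab,cd}h_bh_d$. These do not change if we add $A_{ac}B_{bd}$ for small antisymmetric matrices $A$ and $B$. Hence $\binom K2^2$ covariance directions are invisible to the expected log-likelihood on every dataset. At $K=16$ that is 14,400 directions out of 32,896.

## 3. Recovering the Factors of a Deep Linear Network

### 3.1. A Two-layer Illustration

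Take $K$ hidden units and one output, with standard Gaussian output weights. Then

$$\mathbb E\,e^{itf(x)}=\prod_{a=1}^K(1+t^2v_a)^{-1/2}\exp\Big(-\frac{t^2m_a^2}{2(1+t^2v_a)}\Big).$$

Multiplying by $t^K$ and letting $t\to\infty$ gives a constant multiple of

$$\psi(x)=\prod_{a}\mathcal N\big(0;m_a(x),v_a(x)\big), \tag{2}$$

the density of $W^{(1)}x$ at the origin. The prefactors in (2) reveal the variances of the first layer, and the exponents then reveal its means. Further layers of width $K$ will turn out to leave this dependence on $x$ intact.

### 3.2. Uniqueness at Any Depth

**Theorem 1.** *Fix a linear architecture whose hidden layers all have width $K$, with $2\le K\le d_0$. Almost every mean-field network with this architecture has the following property. If a mean-field linear network of any depth and hidden widths has product matrix $M'$, and $M'x$ has the same distribution as $Mx$ for each $x$ in a non-empty open set, then the two networks are equivalent.*

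**Proof Sketch.** The growth of the moments of $Mx$ gives the depth. The first singularity of the Mellin transform of its characteristic function gives the smallest hidden width, and the order of that singularity counts the layers with this width. The leading coefficient is a multiple of (2), which gives the first layer. We cancel this layer from every moment. A uniqueness theorem for asymptotic series then shows that the two tails have the same predictive distributions, and we repeat. The full proof is in Appendix A.

In particular, the distribution of a generic product matrix of this shape has only one mean-field factorization, up to equivalence.

## 4. Non-linear Activations Need Only the Mean

The mean of a linear network is the product of its layer means and says nothing about the variances. A kink in the activation changes this.

**Theorem 2.** *Fix a non-linear architecture with $d_0\ge d_1\ge\dots\ge d_{L-1}$. Almost every mean-field network $f$ with this architecture has the following property. Let $f'$ be any mean-field network with the same activation that is no larger, meaning $L'\le L$ and $d'_l\le d_l$ for $1\le l<L'$. Suppose $\mathbb E f'(x)=\mathbb E f(x)$ on a non-empty open set. Then the architectures coincide and, up to equivalence,*

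1. *all means in layers $1,\dots,L$ agree;*
2. *all variances in layers $1,\dots,L-1$ agree.*

*If the predictive variances also agree on that set, the networks are equivalent.*

No genericity is assumed of $f'$. The exception for the last layer is necessary, because its variances do not affect the predictive mean.

**Proof Sketch.** The variance $v_a(x)$ is positive on real inputs but vanishes on a complex quadric. Approach the quadric so that $m_a/v_a=i\lambda$, with $\lambda$ real and $\operatorname{Re}v_a>0$. Then

$$\mathcal N(y;m_a,v_a)=\mathcal N(0;m_a,v_a)\,e^{i\lambda y-y^2/2v_a}. \tag{3}$$

The first factor grows exponentially in $|\lambda|$. The second turns the expectation over $y$ into a Fourier integral localized at $y=0$, where the activation has its kink. That integral decays only polynomially, so the predictive mean blows up. The location of the blow-up gives $v_a$, and its asymptotics give $m_a$ up to sign.

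To reach the next layer we must undo the Gaussian averaging in the first. Since $d_1\le d_0$, there is a complex input at which all the $v_a$ vanish together. Near it we can apply (3) to one unit after another. This shows that the averaging is injective and, for almost all means, fixes the signs. The full proof is in Appendix B.

Farquhar et al. (2020a) define the product matrix $P(x)$ of a linearized function, which is the Jacobian of a sampled network at $x$. Its expectation carries almost the same information.

**Corollary 1.** *In Theorem 2, assume instead that $\mathbb E P'(x)=\mathbb E P(x)$ on a non-empty open set. Then conclusions 1 and 2 hold, except for the means of the output biases.*

**Proof.** A sampled network is almost surely differentiable at a given $x$, and its Lipschitz constant is integrable. So $\mathbb E P$ is the Jacobian of $\mathbb E f$. On a ball the two predictive means therefore differ by a constant, which we absorb into the output biases of $f'$. ∎

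## 5. Which Assumptions Are Needed?

**Some parameters must be excluded.** If the output weights have mean zero, the predictive mean is constant. In a linear network with one shared variance per layer, hidden layers can be rotated freely. If all widths are one, linear layers commute.

**The size restriction in Theorem 2 is necessary.** We can add an independent copy of a unit to the last hidden layer and halve the outgoing means of both copies. We can also append a layer, using $\phi(y)-\phi(-y)=(1+\alpha)y$. Neither operation changes the predictive mean.

**The width conditions may be artefacts of the proofs.** They cover the $784$–$16$–$\cdots$–$16$–$10$ architectures of Farquhar et al. (2020a), but not hidden layers that are wider than the layer before. We leave that case open.

## 6. Prior Work

Farquhar et al. (2020a,b) study which distributions a product matrix can express, and Foong et al. (2020) study which predictive means and variances mean-field networks can approximate. We know of no earlier result that recovers the weight distribution of a deep mean-field network from its predictions.

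Identifiability of deterministic networks is well studied. The closest result in spirit is that of Fefferman (1994), who recovers a generic tanh network from the complex singularities of its output; see also Vlačić & Bölcskei (2021). We take the idea of continuing to complex inputs from that work. Its singularities come from poles of the activation, whereas ours come from zeros of the variance.

For deterministic ReLU networks, Phuong & Lampert (2020) and Bona-Pellissier et al. (2023) give identifiability results with non-increasing widths. Grillo & Montúfar (2026) show that every architecture with input and hidden widths at least two has an open set of identifiable parameters. However, deep ReLU networks also have open sets of non-identifiable parameters (Grigsby et al., 2023; Grillo & Montúfar, 2026). Theorem 2 shows that with mean-field noise the exceptions have measure zero, although there are about twice as many parameters to recover.

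Several of our tools are known. Vladimirova et al. (2019) relate depth to moment growth. Reading the position and order of a pole of a Mellin transform is standard in singular learning theory (Watanabe, 2009), and Tian (2026) gives related small-ball asymptotics for products of standard Gaussian matrices. Lemma 3 adapts the classical argument for Borel summability of Gaussian integrals. Equation (3) is a form of the FBI transform (Sjöstrand, 1982).

## 7. Consequences and Discussion

The ELBO trades expected log-likelihood against a KL term in weight space. For generic networks in our classes, rescaling units is the only way to change the KL term while preserving the predictive distributions. A finite dataset constrains only finitely many inputs, so there may still be many good fits. They must differ in their predictions elsewhere.

Theorem 2 also limits how freely uncertainty can be chosen. Within a fixed architecture, a generic predictive mean fixes the distribution of every hidden layer up to equivalence. Only $d_{L-1}+1$ numbers per output remain to shape the predictive variance over the whole input space. This is consistent with universal approximation results, which allow some error and let the width grow.

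Finally, our theorems concern exact predictions. Analytic continuation is ill-conditioned, and we prove no bound on the accuracy needed to estimate the weights. Any such bound based on the predictive mean must deteriorate as $\alpha\to1$, since the variances become invisible at $\alpha=1$.

## A. Proofs for Linear Networks

In both appendices, primes mark objects belonging to the second network and never denote derivatives. In estimates, $c$ and $C$ are positive constants. In this appendix the bias terms in (1) are absent.

### A.1. High Frequencies Reveal the First Layer

**Lemma 1.** *Take any mean-field linear network with $L\ge2$. Let $k$ be its smallest hidden width, attained by $r$ hidden layers. For $u,x\neq0$ the integral*

$$Z(z)=\int_0^\infty t^{z-1}\,\mathbb E\cos(t\,u^\top Mx)\,dt$$

*converges absolutely for $0<z<k$, and $(k-z)^rZ(z)$ has a finite positive limit as $z\uparrow k$. If $d_1=k$, the limit is $\psi(x)$ times a constant independent of $x$.*

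**Proof.** Let $l$ be the last hidden layer of width $k$. Write $u^\top Mx=\eta\cdot h^{(l)}$, where

$$\eta=W^{(l+1)\top}\xi,\qquad \xi=W^{(l+2)\top}\cdots W^{(L)\top}u,$$

and $\xi=u$ if $l=L-1$. A non-degenerate Gaussian vector in $\mathbb R^n$ has finite negative moments of every order below $n$. Conditioning one layer at a time therefore gives $\mathbb E|\xi|^{-z}<\infty$ for $0<z\le k$, and $\mathbb E|h^{(l)}|^{-z}<\infty$ for $0<z<k$.

Put $g(h)=\mathbb E\cos(\eta\cdot h)$. Conditioning on $\xi$ gives $|g(h)|\le\mathbb E\,e^{-c|\xi|^2|h|^2}$. Hence

$$H_z(h)=\int_0^\infty t^{z-1}g(th)\,dt$$

is homogeneous of degree $-z$ and jointly continuous for $0<z\le k$ and $|h|=1$. Fubini's theorem gives absolute convergence of $Z$ and $Z(z)=\mathbb E H_z(h^{(l)})$. By polar coordinates and Fourier inversion,

$$\int_{S^{k-1}}H_k=\int_{\mathbb R^k}g=(2\pi)^k\,\mathbb E\big[\text{density of }\eta\text{ at }0\text{ given }\xi\big]>0. \tag{4}$$

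Now integrate out layers $l,l-1,\dots,1$ in turn. Suppose the current layer $W$ has $n\geq k$ rows, and $p_h$ is the density of $Wh$. If $H$ is homogeneous of degree $-z$, then so is

$$\mathbb E H(Wh)=\int_{S^{n-1}}H(\omega)\int_0^\infty\rho^{\,n-z-1}p_h(\rho\omega)\,d\rho\,d\omega .$$

Let $z\uparrow k$. If $n>k$, the inner integral tends to a positive continuous function. If $n=k$, then $(k-z)$ times the inner integral tends to $p_h(0)>0$. Both limits are uniform over unit vectors $h,\omega$.

Each layer of width $k$ thus contributes one factor $(k-z)^{-1}$. The normalized limit is positive after the first step by (4), and it stays positive. If $d_1=k$, the last step gives a constant times $p_x(0)=\psi(x)$. ∎

**Lemma 2.** *Suppose two first layers have $K$ units each, $d_0\ge2$, the $v_a$ are pairwise non-proportional, and $\psi'$ is a constant multiple of $\psi$. Then the layers agree after permuting and rescaling units.*

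**Proof.** Squaring (2) gives

$$\prod_a\frac{v'_a}{v_a}=C\exp\sum_a\Big(\frac{m_a^2}{v_a}-\frac{m_a'^2}{v'_a}\Big).$$

Restrict to a line that avoids the origin and take logarithmic derivatives. The left side acquires a non-zero residue at each of its complex zeros and poles. The right side becomes the derivative of a rational function, which has no residues. So both sides are constant.

A positive definite quadratic form in at least two variables is irreducible over $\mathbb R$. By unique factorization we can permute and rescale so that $v'_a=v_a$. Then $\sum_a(m_a^2-m_a'^2)/v_a$ is constant. Clearing denominators shows that $v_a$ divides $(m_a-m'_a)(m_a+m'_a)$. It therefore divides one of these linear factors, which must vanish. Rescaling by $\pm1$ completes the proof. ∎

### A.2. Moments Suffice at Equal Depth

A polynomial in Gaussians need not be determined by its moments (Berg, 1988). We only need to compare polynomials of the same degree.

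**Lemma 3.** *Let $Y$ and $Y'$ be real homogeneous polynomials of the same degree $n\geq1$ in non-degenerate Gaussian vectors. If they have the same moments, they have the same distribution.*

**Proof.** Let $p$ be the Gaussian density on $\mathbb R^D$ underlying $Y$. The function

$$\chi(\lambda)=\lambda^{-D}\int_{\mathbb R^D}e^{iY(w)}p(w/\lambda)\,dw$$

is holomorphic for $|\arg\lambda|<\pi/4$, and equals $\mathbb E\,e^{i\lambda^nY}$ for $\lambda>0$. Likewise $\lambda^{-D}\int Y(w)^jp(w/\lambda)\,dw=\lambda^{nj}\,\mathbb EY^j$ for $\lambda>0$, and hence throughout the sector.

Choose $q>2$ with $n/2-1\le n/q$, and then $\vartheta\in(\pi/2q,\pi/4)$. For $|\arg\lambda|\le\vartheta$ we have $|p(w/\lambda)|\le Ce^{-c|w|^2/|\lambda|^2}$. Expand $e^{iY}$ to $J$ terms, with remainder at most $|Y|^J/J!$, and do the same for $Y'$. The moment terms cancel, which leaves

$$|\chi(\lambda)-\chi'(\lambda)|\le\big(C|\lambda|^nJ^{n/2-1}\big)^J\le\big(C|\lambda|^nJ^{n/q}\big)^J\qquad(J\ge1).$$

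Taking $J$ near a small multiple of $|\lambda|^{-q}$ gives $\chi-\chi'=O(e^{-c|\lambda|^{-q}})$ as $\lambda\to0$. Watson's uniqueness theorem states that a holomorphic function with this decay in a sector of opening greater than $\pi/q$ vanishes identically (Hardy, 1949, Ch. VIII). So the characteristic functions agree. ∎

### A.3. Proof of Theorem 1

For bounded measurable $g$, the function $\mathbb E\,g(W^{(1)}x)$ is real-analytic on the connected set $\mathbb R^{d_0}\setminus\{0\}$. Characteristic functions of $Mx$ and $M'x$ have this form, so the distributions agree for all $x$.

Any layer satisfies $c\sqrt p\,|h|\le(\mathbb E|Wh|^p)^{1/p}\le C\sqrt p\,|h|$ for $p\ge2$. Conditioning gives $(\mathbb E|Mx|^p)^{1/p}\asymp p^{L/2}|x|$, so $L'=L$.

We use induction on $L$. For $L=1$ the parameters can be read from (1). For $L\ge2$, Lemma 1 shows that the networks have the same $k$ and $r$. So all hidden widths of the second network equal $K$, and $\psi'$ is proportional to $\psi$. For almost every network Lemma 2 applies, and we may assume the first layers agree.

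Consider the linear map $H\mapsto\mathbb E\,H(W^{(1)}\,\cdot)$ on homogeneous polynomials of degree $n$ in $K$ variables. Its matrix is polynomial in $(\mu,s)$. It is injective when $s=0$ and $\mu$ has rank $K$. Outside a null set, it is therefore injective for every $n$.

Let $N,N'$ be the product matrices of the tails. Apply injectivity to $H(h)=\mathbb E(u^\top Nh)^n-\mathbb E(u^\top N'h)^n$. This shows that $u^\top Nh$ and $u^\top N'h$ have the same moments for all $u,h$. By Lemma 3 they have the same distribution, and so do $Nh$ and $N'h$. The induction hypothesis now applies to the tails. ∎

## B. Proofs for Non-linear Networks

Write $d=d_0$ and $K=d_1$. For a real polynomial $\Pi$, let $F(x)=\mathbb E\,\Pi(f(x))$, and let $G$ be the same function for the tail. Then

$$F(x)=\int_{\mathbb R^K}G(\phi(y))\prod_a\mathcal N\big(y_a;m_a(x),v_a(x)\big)\,dy. \tag{5}$$

Call a function *tame* if it is real-analytic and it and all its partial derivatives have polynomial growth.

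### B.1. Continuing to Complex Inputs

Define

$$\Omega=\{x\in\mathbb C^d:\operatorname{Re}v_a(x)>0\ \ \forall a\},\qquad U=\{x\in\mathbb C^d:v_a(x)\notin(-\infty,0]\ \ \forall a\}.$$

Both sets are star-shaped about $0$, since $v_a(\tau x)=(1-\tau^2)s_{a0}+\tau^2v_a(x)$. The set $U$ is dense. Let $U_\delta$ consist of those $x\in U$ for which every $|v_a|\ge\delta(1+|x|^2)$ and the numbers $0,\arg v_1,\dots,\arg v_K$ lie in an interval of length $2\pi-\delta$.

**Lemma 4.** *For any mean-field network, $F$ extends holomorphically to $U$, with polynomial growth on each $U_\delta$. It is tame, and if $L\geq2$ then (5) holds on $\Omega$.*

**Proof.** We use induction on $L$. For $L=1$, $F$ is a polynomial. For $L\ge2$, call $\vartheta\in\mathbb R^K$ *admissible* at $x\in U$ if $0,\vartheta_1,\dots,\vartheta_K$ lie in an interval of some length $\gamma<\pi$, and $|\vartheta_a-\arg v_a|<\pi/2$ for all $a$. The admissible set is open and convex, and contains $\frac12\arg v$. Consider

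$$\int_{\mathbb R^K}G\Big(\big(e^{i\vartheta_a/2}\phi(r_a)\big)_a\Big)\prod_a e^{i\vartheta_a/2}\,\mathcal N\big(e^{i\vartheta_a/2}r_a;m_a,v_a\big)\,dr. \tag{6}$$

If $h$ is the argument of $G$ here, then $1,h_1^2,\dots,h_K^2$ lie in a cone of opening $\gamma$. The second-layer variances at $h$ lie in the same cone and have modulus at least $c\cos(\gamma/2)(1+|h|^2)$. So $G$ is holomorphic and polynomially bounded at these arguments, by induction. The kernels have Gaussian decay because $\operatorname{Re}(e^{i\vartheta_a}/v_a)>0$.

On each half-line $\pm r_a>0$ the activation is linear, so a small change of $\vartheta_a$ only rotates a contour. By Cauchy's theorem, (6) does not depend on the admissible $\vartheta$. It therefore defines a holomorphic function on $U$. On $\Omega$ we may take $\vartheta=0$, which gives (5).

On $U_\delta$ take $\vartheta=\kappa\arg v$, where $\frac12<\kappa<1$ and $\kappa(2\pi-\delta)<\pi$. Both admissibility conditions then hold with uniform margins. Also $|m_a|^2\le C|v_a|$ and $|v_a|\le C(1+|x|^2)$. Rescaling $r_a$ by $|v_a|^{1/2}$ gives a polynomial bound. Finally, some $U_\delta$ contains a strip $|\operatorname{Im}x|\le c$, so Cauchy's estimates show that $F$ is tame. ∎

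### B.2. An Input Where All Variances Vanish

Assume from now on that $K\le d$ and that all $K\times K$ minors of the $K\times(d+1)$ variance matrix $s$ are non-zero. The system $s_{a0}+\sum_js_{aj}w_j=0$ then has a real solution with all $w_j\ne0$: give the last $d-K$ coordinates small non-zero values and apply Cramer's rule. At least one $w_j$ is negative. Put $x_j^*=\sqrt{w_j}$, so that $\operatorname{Im}x^*\ne0$.

The $v_a$ vanish at $x^*$ and have independent differentials there. Complete them to holomorphic coordinates centred at $x^*$, and fix a polydisc $B_0$ in these coordinates. These choices depend only on $s$. For almost every $\mu$,

$$\operatorname{Im}m_a(x^*)\ne0\quad\text{for all }a. \tag{7}$$

Assume (7), and let $B\subset B_0$ be any concentric polydisc on which no $\operatorname{Im}m_a$ vanishes. For $R\subset\{1,\dots,K\}$ with complement $S$, put

$$Q_R=\{x\in B:\ v_a=0\text{ for }a\in R,\ \operatorname{Re}v_a>0\text{ for }a\in S\}.$$

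This is a connected complex manifold. For continuous $g$ of polynomial growth on $\mathbb R^S$, define the holomorphic function

$$Tg(x)=\int_{\mathbb R^S}g(y)\prod_{a\in S}\mathcal N\big(y_a;m_a(x),v_a(x)\big)\,dy,\qquad x\in Q_R.$$

Note that $T1=1$.

Fix $a\in S$ and $x^\circ\in Q_{R\cup\{a\}}$. Vary the coordinate $v_a$ while holding the others fixed. Since $m_a(x^\circ)\neq0$, the ratio $v_a/m_a$ is a local coordinate on this line. So for large $t$ there are points $x_t=x^\circ+O(1/t)$ with

$$m_a/v_a=i\lambda,\qquad\lambda=t\operatorname{sign}\operatorname{Im}m_a(x^\circ).$$

We call $x_t$ the *test curve* at $x^\circ$. Along it,

$$\operatorname{Re}v_a=\frac{|\operatorname{Im}m_a|}{t},\qquad|v_a|=\frac{|m_a|}{t},\qquad|\mathcal N(0;m_a,v_a)|\asymp t^{1/2}e^{t|\operatorname{Im}m_a(x^\circ)|/2}. \tag{8}$$

In particular, $x_t\in Q_R$.

**Lemma 5.** *Suppose that functions $g_t$ on $\mathbb R$ satisfy, for every $N$,*

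$$\Big|g_t(y)-\sum_{j<N}c^\pm_{j,t}\frac{y^j}{j!}\Big|\le C_N|y|^N(1+|y|)^{C_N}\qquad(\pm y>0),$$

*with each coefficient bounded in $t$. If $c^+_{j,t}=c^-_{j,t}$ for all $j<k$, then along the test curve*

$$\int g_t(y)\,\mathcal N(y;m_a,v_a)\,dy=\mathcal N(0;m_a,v_a)\,(i/\lambda)^{k+1}\big(c^+_{k,t}-c^-_{k,t}+o(1)\big).$$

**Proof.** Divide by $\mathcal N(0;m_a,v_a)$, use (3), and take $N=2k+2$. Since $\operatorname{Re}(1/v_a)\asymp t$, the remainder contributes $O(t^{-k-3/2})$.

Write the Taylor part as the polynomial with coefficients $c^-_{j,t}$ on the whole line, plus the polynomial with coefficients $c^+_{j,t}-c^-_{j,t}$ on $y>0$. The first has a bounded Gaussian integral, so by (8) its contribution is exponentially small.

For the second, rotate the half-line to $y=e^{i\beta\operatorname{sign}\lambda}\rho/t$ with $\beta>0$ small and fixed. This is allowed because $\arg v_a$ stays in a compact subset of $(-\pi/2,\pi/2)$. On the new ray the exponential is bounded by $e^{-\rho\sin\beta}$, and dominated convergence gives

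$$\int_0^\infty\frac{y^j}{j!}\,e^{i\lambda y-y^2/2v_a}\,dy=(i/\lambda)^{j+1}(1+o(1)).$$

Summing over $k\le j<N$ proves the claim. ∎

### B.3. Undoing the Gaussian Average

For signs $\varepsilon\in\{\pm1\}^S$, acting coordinatewise, consider functions

$$g(y)=\Gamma(\phi(y))-\Gamma'(\phi(\varepsilon y)),\qquad\Gamma,\Gamma'\text{ tame}. \tag{9}$$

For $k\ge1$ let $J_a^kg$ be the jump of $\partial_a^kg$ across $y_a=0$. Direct differentiation gives

$$J_a^kg=(1-\alpha^k)\Big[(\partial_a^k\Gamma)(\phi(y))-\varepsilon_a^{k+1}(\partial_a^k\Gamma')(\phi(\varepsilon y))\Big]_{y_a=0}. \tag{10}$$

This again has the form (9), with one variable fewer. We say that $g$ has a *kink* in $y_a$ if some $J_a^kg$ is not identically zero. Let $k$ be the least such order. Integrating out the other variables and applying Lemma 5 gives, for every $x^\circ\in Q_{R\cup\{a\}}$,

$$Tg(x_t)=\mathcal N(0;m_a,v_a)\,(i/\lambda)^{k+1}\big(T[J_a^kg](x^\circ)+o(1)\big). \tag{11}$$

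The lemma applies by tameness, since the other kernels are dominated by a fixed Gaussian along the curve.

**Lemma 6.** *Let $\Gamma$ be tame and let $g$ have the form (9).*

*(a) If $\Gamma(\phi(\varepsilon y))$ has no kink in $y_a$, then $\Gamma$ does not depend on its $a$-th variable.*

*(b) If $g\not\equiv0$ and $Tg\equiv0$ on $Q_R$, then taking zero or more successive jumps of $g$ produces a non-constant function $A$ without kinks, with $TA\equiv0$ on the corresponding set $Q_{\tilde R}$, $\tilde R\supset R$.*

*(c) If $T[\Gamma\circ\phi]\equiv0$ on $Q_R$, then $\Gamma\equiv0$.*

**Proof.** (a) By (10), every $\partial_a^k\Gamma$ with $k\ge1$ vanishes on the positive orthant of the hyperplane $h_a=0$. The claim follows by analyticity.

(b) If $g$ has a kink, replace it by its lowest non-zero jump in that variable. By (11), the new function is again annihilated by $T$. Repeat until no kinks remain. The result is not identically zero, and so it is not constant, because $T1=1$.

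(c) If $\Gamma\not\equiv0$, then $\Gamma\circ\phi\not\equiv0$ by analyticity. The function $A$ from (b) is then a tame function composed with $\phi$. It is constant by (a), a contradiction. ∎

**Lemma 7.** *Fix $s$ and a tame $G$ that depends on each of its variables. For almost every $\mu$ the following holds, for every choice of $B$. If $G'$ is tame and $g=G(\phi(y))-G'(\phi(\varepsilon y))$ satisfies $Tg\equiv0$ on $Q_\emptyset$, then every $\varepsilon_a=1$.*

**Proof.** We first exclude $g\not\equiv0$. In that case Lemma 6(b) and (10) give a set $R$, orders $k_a\ge1$ for $a\in R$, and a non-constant function without kinks,

$$A(y)=\Big(\prod_{a\in R}(1-\alpha^{k_a})\partial_a^{k_a}\Big)G\,\big(0_R,\phi(y)\big)-\Gamma'(\phi(\varepsilon y)),\qquad y\in\mathbb R^S,$$

with $\Gamma'$ tame and $TA\equiv0$ on $Q_R$. By connectedness this identity extends to the set $Q_R$ defined using $B_0$.

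For fixed $R$, $(k_a)$ and $\varepsilon$, any two kink-free functions of this form differ by a constant, by Lemma 6(a). Up to constants there are therefore only countably many candidates for $A$, and they do not depend on $\mu$ or $G'$.

Fix a candidate and two distinct points $x,\tilde x$ in the extended $Q_R$. They exist because $S$ is non-empty. For fixed variances with positive real parts, the Gaussian average of $A$ is an entire function of the means $(m_a)_{a\in S}$. It is non-constant, because $A$ is non-constant and the Fourier transform of a Gaussian has no zeros.

The vectors $(1,x)$ and $(1,\tilde x)$ are linearly independent. So, as $\mu$ ranges over complex matrices, $m(x)$ and $m(\tilde x)$ take arbitrary values independently. Hence $TA(x)-TA(\tilde x)$ is an entire function of $\mu$ that is not identically zero. Its real zeros form a null set, which does not change if we add a constant to $A$. Discard these countably many null sets.

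For the remaining $\mu$ we have $g\equiv0$. Suppose $\varepsilon_a=-1$, and fix the other coordinates of $y$. Let $\gamma_k,\gamma'_k$ be the Taylor coefficients of $G,G'$ at zero in their $a$-th variable. Comparing the two sides of $y_a=0$ gives

$$\gamma_k=(-\alpha)^k\gamma'_k,\qquad\alpha^k\gamma_k=(-1)^k\gamma'_k .$$

Thus $\gamma_k=\alpha^{2k}\gamma_k$, and $\gamma_k=0$ for $k\ge1$. By analyticity $G$ does not depend on its $a$-th variable, a contradiction. ∎

### B.4. Recovering the First Layer

Now let $F$ and $G$ be the predictive means of the first output of the network and of its tail.

**Lemma 8.** *Suppose $G$ depends on each of its variables, $s$ is as in §B.2, and $\mu$ satisfies (7) and the conclusion of Lemma 7. Then $F$ depends on each of its variables. If a second network has $F'=F$ on a non-empty open set, then $L'\ge2$. If also $d'_1\le K$, the first layers agree up to equivalence.*

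**Proof.** *Step 1: blow-up.* Fix $a$. By Lemma 6(a), $G\circ\phi$ has a kink in $y_a$, of least order $k$ say. By Lemma 6(c), the holomorphic function $T[J_a^k(G\circ\phi)]$ is non-zero on a dense open subset $Q^\circ$ of $Q_{\{a\}}$. For $x^\circ\in Q^\circ$, (11) gives

$$|F(x_t)|\asymp t^{-k-1}\,|\mathcal N(0;m_a,v_a)|\longrightarrow\infty. \tag{12}$$

In particular $F$ is not affine, so $L'\ge2$.

Suppose $F$ did not depend on $x_j$. Take a real $r>|x_j^\circ|$, and let $x^{[r]}$ be $x$ with its $j$-th coordinate replaced by $r$. The identity $F(x)=F(x^{[r]})$ extends to the star-shaped set $\Omega\cap\{|x_j|<r\}$. Since $(x^\circ)^{[r]}\in\Omega$, the right side is bounded near $x^\circ$. This contradicts (12).

*Step 2: variances.* We have $F=F'$ on the star-shaped set $\Omega\cap U'$. Suppose no $v'_b$ is proportional to $v_a$. All these functions are affine in the local coordinates $x_j^2$. So each $v'_b$ is either non-constant on $Q_{\{a\}}$, or equals $\rho v_a+\sigma$ with $\rho>0$ and real $\sigma\ne0$.

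Choose $x^\circ\in Q^\circ$ at which all those of the first kind are non-real. Near $x^\circ$, every $|v'_b|$ is bounded below. Only those of the second kind can approach the negative axis, and their imaginary parts all have the sign of $\operatorname{Im}v_a$. The points of $U'$ near $x^\circ$ therefore lie in a single $U'_\delta$, and $F'$ is bounded on them by Lemma 4. Since $U'$ is dense, $F$ is bounded on $\Omega$ near $x^\circ$. This contradicts (12).

So each $v_a$ is proportional to some $v'_b$. The $v_a$ are pairwise non-proportional and $d'_1\le K$. Hence $d'_1=K$, and after permuting and rescaling we have $v'_a=v_a$ for all $a$.

*Step 3: weight means.* For real $y$, completing the square gives

$$|\mathcal N(y;m,v)|=(2\pi|v|)^{-1/2}\exp\Big(\frac{(\operatorname{Im}m)^2}{2\operatorname{Re}v}-\frac{\operatorname{Re}(1/v)}{2}(y-y_0)^2\Big),\qquad y_0=\frac{\operatorname{Re}(m/v)}{\operatorname{Re}(1/v)}.$$

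Apply this to $m'_a$ and $v_a$ along the test curve of the first network, where $y_0$ is bounded. By (5) and (8),

$$|F'(x_t)|\le C\exp\frac{t\,(\operatorname{Im}m'_a)^2}{2\,|\operatorname{Im}m_a|}.$$

Comparing with (12) gives $|\operatorname{Im}m'_a|\ge|\operatorname{Im}m_a|$ on $Q^\circ$. By continuity this holds on $Q_{\{a\}}$ and at $x^*$.

The second network therefore also satisfies (7), and we shrink $B$ to suit both networks. Moreover $G'$ depends on its $a$-th variable, since otherwise (5) would make $F'$ bounded near $x^\circ$. So (12) holds for the second network along its own test curves, which gives the reverse inequality. Thus

$$\operatorname{Im}(m'_a-m_a)\cdot\operatorname{Im}(m'_a+m_a)=0\quad\text{on }Q_{\{a\}}.$$

By real-analyticity, $m'_a-\varepsilon_am_a$ is real throughout $Q_{\{a\}}$ for one sign $\varepsilon_a$. Write it as $e_0+e\cdot x$, with real coefficients.

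We claim that $e=0$. If $d=1$, then $Q_{\{a\}}$ is a single non-zero imaginary point and the claim follows. If $d\ge2$, the holomorphic function $e\cdot x$ is real and hence constant on $Q_{\{a\}}$. So $e$ is parallel to the normal vector $(s_{aj}x_j)_j$ at each of its points. If $e\ne0$, this confines $Q_{\{a\}}$ to a line through the origin. Such a line meets $\{v_a=0\}$ at most twice, whereas $Q_{\{a\}}$ has positive dimension.

*Step 4: bias means and signs.* We now have $m'_a=\varepsilon_am_a+e_0$. In (5) for $F'$, substitute $y_a=\varepsilon_ay+e_0$. The kernel becomes $\mathcal N(y;m_a,v_a)$. If $e_0\ne0$, the integrand is smooth near $y=0$, so its one-sided Taylor coefficients agree at all orders. Lemma 5 then gives $|F'(x_t)|=o(t^{-k-1})\,|\mathcal N(0;m_a,v_a)|$, contradicting (12).

Hence $m'_a=\varepsilon_am_a$ for all $a$, and

$$0=F-F'=T\big[G(\phi(y))-G'(\phi(\varepsilon y))\big]\quad\text{on }Q_\emptyset.$$

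Lemma 7 shows that every $\varepsilon_a=1$. ∎

### B.5. Proof of Theorem 2

We use induction on $L$. Alongside the theorem we prove that, for almost every network, the predictive mean of the first output depends on every input.

If $L=1$ then $L'=1$, and both claims follow from (1). Let $L\ge2$, and fix a tail for which both claims hold. For almost every $s$, and then almost every $\mu$, Lemma 8 applies. It gives the additional claim and lets us assume that the first layers agree.

Now let $\Pi$ be any output coordinate or, if the predictive variances agree, its square. The corresponding functions satisfy $F=F'$ on $\Omega$, so $T[(G-G')\circ\phi]\equiv0$ on $Q_\emptyset$. Lemma 6(c) gives $G=G'$. The tails therefore have the same predictive means and, where assumed, the same predictive variances. The second tail is no larger than the first, so the induction hypothesis identifies the remaining layers.

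The set of parameters for which either claim fails is a finite union of projections of Borel sets, and is therefore Lebesgue measurable. We have shown that its sections in $\mu$ are null for almost every $s$ and almost every tail. By Fubini's theorem it is null. ∎
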